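# Sharp Logarithmic Gains over Wasserstein Distributionally Robust Optimization for a Fixed Lipschitz Loss in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Lam proved that Wasserstein distributionally robust optimization (DRO) has excess risk of order $n^{-1/d}$ on any hypothesis class whose optimal loss is Lipschitz. This is tight if the problem may change with the sample size $n$. We determine how far it can be improved, on $[0,1]^d$ with $d\ge3$, when the optimal loss is held fixed and the rest of the class remains arbitrary. For bounds depending only on that loss, the optimal rate is $(n\log n)^{-1/d}$, attained by DRO with the Gaussian maximum mean discrepancy maximized over the bandwidth. If the distribution is also fixed, the optimal rate is $(n\log^{d-1}n)^{-1/d}$, with no assumption on the distribution. Both rates hold for all $n$ outside a set of logarithmic density zero, and no learner attains a smaller order in this sense. Wasserstein DRO gains nothing at any nonconstant Lipschitz loss, whatever its radius.

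## 1 Introduction

Let $\mathcal Z=[0,1]^d$ with $d\ge3$. We identify each hypothesis $f$ with its loss $h=\ell(f,\cdot)$, a bounded measurable function on $\mathcal Z$, and write $Ph=\mathbb E_P[h(z)]$. A learner receives a class $\mathcal L$ of losses and $n$ iid samples from $P$, with empirical distribution $\hat P$, and returns $\hat h\in\mathcal L$. Its *excess risk* is
$$P\hat h-Ph^*,\qquad h^*\in\arg\min_{h\in\mathcal L}Ph.$$
We call $h^*$ the *true loss*. DRO builds an ambiguity set $\mathcal K$ of distributions from the data and minimizes $\sup_{Q\in\mathcal K}Qh$. Zeng and Lam [1] observed that whenever $P\in\mathcal K$,
$$P\hat h-Ph^*\le\sup_{Q\in\mathcal K}Qh^*-Ph^*.\tag{1}$$
For a 1-Wasserstein ball they deduced, with probability at least $1-\delta$,
$$P\hat h-Ph^*\le C\|h^*\|_{\rm Lip}\big(\log(e/\delta)/n\big)^{1/d}.\tag{2}$$
This bound has *minimal dependency* on the class: no member of $\mathcal L$ other than $h^*$ appears in it.

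The classical example showing that (2) is tight uses a true loss made of about $n$ bumps, and so needs a new loss for each $n$. Since the purpose of (2) is to describe one true loss, it is natural to keep that loss fixed as data accumulate. Our goal is to find the best rate under this requirement.

We say that a statement holds *for most $n$* if the set $E$ where it fails has logarithmic density zero, that is, $\sum_{n\in E,\,n\le M}1/n=o(\log M)$. At a fixed confidence level, and for Lipschitz $h^*$, the results are as follows.

| Held fixed as $n$ grows | Optimal rate | Upper bound | Lower bound |
|---|---|---|---|
| Lipschitz constant only | $n^{-1/d}$ | [1] | classical |
| True loss $h^*$ | $(n\log n)^{-1/d}$ for most $n$ | Theorem 4.1 | Theorem 4.2 |
| $h^*$ and $P$ | $(n\log^{d-1}n)^{-1/d}$ for most $n$ | Theorem 5.1 | Theorem 5.2 |

All upper bounds are uniform over the rest of the class. Optimality in the last two rows means that the rate cannot be multiplied by any prescribed sequence tending to zero (Corollary 5.3). For the second row we prove an exact criterion: a nonincreasing rate $\varepsilon_n$ is unavoidable at some Lipschitz loss, for all large $n$, if and only if $\sum_n\varepsilon_n^d<\infty$.

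The gains come from two budgets. A Lipschitz function has finite Dirichlet energy, which it must divide among all scales. Likewise, a distribution that is irregular at one scale becomes more concentrated, and therefore easier to learn, at finer scales. A fixed problem thus cannot be maximally hard at every sample size.

Section 2 reviews earlier work. Section 3 gives the general tools, and Sections 4 and 5 treat the two new rows of the table.

## 2 Related Work and Comparisons

### 2.1 Generalization Bounds for DRO

The radius behind (2) comes from concentration of the empirical measure [2, 3]. Wasserstein DRO with a radius of order $n^{-1/2}$ also has guarantees [4, 5], but these impose conditions on the whole class. Other routes to faster rates assume an approximate parametric model [6] or a smooth density [7]. Our upper bounds use none of these assumptions.

For the maximum mean discrepancy (MMD), Dellaporta, Barp and Briol [8] extend the bound of [1] to contaminated data and show that its order is minimax optimal. Their hard distributions vary with $n$, and their true loss lies in a fixed reproducing kernel Hilbert space.

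### 2.2 Rates for Individual Problems

It is known that individual rates can beat minimax rates. Brown, Low and Zhao [9] construct nonparametric estimators that are superefficient at every point of the parameter space. Antos, Györfi and Kohler [10] show in regression that a fixed problem can come arbitrarily close to the minimax rate along a subsequence. Universal learning theory classifies individual rates for classification [11, 12]. We quantify the gain at typical sample sizes, and our lower bounds in Theorems 4.2 and 5.2 hold at all large $n$. We are not aware of earlier results giving either logarithmic exponent.

### 2.3 Multiscale Tools

Several ingredients are borrowed. The supremum of MMD over Gaussian bandwidths, and its $n^{-1/2}$ convergence, are due to Sriperumbudur et al. [13]. The summability of local affine approximation errors is Dorronsoro's theorem [14]. The functional $\int f^{1-1/d}$ of a density $f$ governs the asymptotic Wasserstein error of the empirical measure [15]; we use its decrements across scales. Adding random bumps until the gradient becomes large is the construction of Ajtai, Komlós and Tusnády [16].

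## 3 General Results

Constants $c,C$ depend only on $d$ unless stated otherwise, and $\operatorname{osc}h=\sup h-\inf h$. As in [1], we assume that the minima defining the learners are attained and selected measurably.

We first extend (1) to a choice among several ambiguity sets.

**Theorem 3.1 (A General Bound for Validated DRO).** *Let $\mathcal K_i$ be at most $k$ nonempty ambiguity sets built from the first $\lfloor n/2\rfloor$ samples. Let $\hat P'$ be the empirical distribution of the remaining samples, and put $s=\sqrt{\log(2k/\delta)/n}$. Let $h_i$ minimize $\sup_{Q\in\mathcal K_i}Qh+2s\operatorname{osc}h$ over $\mathcal L$, and let $\hat h$ minimize $\hat P'h+s\operatorname{osc}h$ among the $h_i$. With probability at least $1-\delta$,*
$$P\hat h-Ph^*\le\min_{i:\,P\in\mathcal K_i}\Big\{\sup_{Q\in\mathcal K_i}Qh^*-Ph^*\Big\}+2s\operatorname{osc}h^*.$$

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ we have $|\hat P'h_i-Ph_i|\le s\operatorname{osc}h_i$ for all $i$. Then $P\hat h\le Ph_i+2s\operatorname{osc}h_i$ for all $i$. If $P\in\mathcal K_i$, the right side is at most the $i$th objective at $h_i$, and hence at most that objective at $h^*$. ∎

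We next make the two budgets precise. Assign boundary points so that the dyadic cubes of levels $j=0,1,\dots$ form nested partitions of $\mathcal Z$. A cube $I$ of level $j$ has side $r_I=2^{-j}$, volume $|I|$ and mass $p_I=P(I)$. Write $\operatorname{avg}_I$ for the Lebesgue average over $I$. Let $f_j$ equal $p_I/|I|$ on each cube of level $j$, and let $\Pi_j$ be the $L^2(dz)$ projection onto functions that are affine on each such cube.

Put $\gamma=1-1/d$. For a Lipschitz function $g$ and a cube $I$ of level $j$, define
$$\beta_I(g)^2=r_I^{-2}\operatorname{avg}_I(g-\Pi_jg)^2,\qquad B_I(g)=\sum_{R\subseteq I}(r_R/r_I)^{d+1}\beta_R(g)^2,$$
$$T_I(P)=\sum_{m\ge1}m2^{-m}\Big(1-\operatorname{avg}_I\,(f_{j+m}/f_j)^\gamma\Big).$$
Here $R$ ranges over dyadic cubes, and $T_I=0$ if $p_I=0$. Thus $B_I$ measures how far $g$ is from affine on $I$, and $T_I$ measures how far $P$ is from uniform on $I$.

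**Theorem 3.2 (A Budget across Scales).** *For every distribution $P$ and every 1-Lipschitz $g$ on $\mathcal Z$:*

*(i) $\big|P\big((g-\Pi_jg)\mathbf 1_I\big)\big|\le Cr_Ip_I\big(B_I(g)+T_I(P)\big)$ for every cube $I$ of level $j$.*

*(ii) $\sum_I r_Ip_I^{\gamma}\big(B_I(g)+T_I(P)\big)\le C$, where the sum is over dyadic cubes of all levels.*

The proof is in Appendix A. The weights $r_Ip_I^\gamma$ can sum to one at every level, so (ii) forces the weighted sum of $B_I+T_I$ to be small at most levels.

## 4 Specialization to a Fixed True Loss

### 4.1 Generalization Bounds

Let $\mathrm{MMD}_\sigma$ be the MMD of the kernel $k_\sigma(z,z')=\exp(-|z-z'|^2/\sigma^2)$, and put
$$D=\sup_{\sigma>0}\mathrm{MMD}_\sigma,\qquad \eta_n=\frac{13+\sqrt{2\log(1/\delta)}}{\sqrt n},\qquad \Psi_n(h)=\sup_{D(Q,Q')\le2\eta_n}|Qh-Q'h|.$$

**Theorem 4.1 (Generalization Bounds for All-Bandwidth MMD DRO).** *Let $\delta\in(0,1)$. For every $n$, $P$ and $\mathcal L$, DRO over $\{Q:D(Q,\hat P)\le\eta_n\}$ has excess risk at most $\Psi_n(h^*)$ with probability at least $1-\delta$. For every Lipschitz $h$,*
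$$\sum_{n\ge1}\Psi_n(h)^d\le C\log(e/\delta)\,\|h\|_{\rm Lip}^d.\tag{3}$$
*In particular, (2) holds for all $n$, $\Psi_n(h)=o(n^{-1/d})$, and $\Psi_n(h)\le\|h\|_{\rm Lip}(n\log n)^{-1/d}$ for most $n$.*

The proof, in Appendix B, splits $h$ into frequency bands and controls each band by the kernel of matching bandwidth. Accuracy $2^{-k}$ then costs about $2^{kd}$ samples times the Dirichlet energy of $h$ near frequency $2^k$. These energies are summable.

### 4.2 Lower Bounds

Call a sequence of functionals $\Phi_n$ *attainable* if, for some $\delta<1$, every $n$ and every finite class admit a possibly randomized learner with the following property. For every $P$, its excess risk is at most $\Phi_n(h^*)$ with probability at least $1-\delta$. If there are several minimizers $h^*$, the largest value of $\Phi_n$ may be used.

**Theorem 4.2 (Summable Rates Are Unavoidable).** *Let $\varepsilon_n>0$ be nonincreasing with $\sum_n\varepsilon_n^d<\infty$. There is a random 1-Lipschitz function $H$ such that, for every attainable $(\Phi_n)$, almost surely $\Phi_n(H)>\varepsilon_n$ for all large $n$.*

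The proof, in Appendix C, packs bumps of radius about $\varepsilon_n$ into the cube. Conversely, if $\sum_n\varepsilon_n^d=\infty$, then (3) gives $\liminf_n\Psi_n(h)/\varepsilon_n=0$ for every Lipschitz $h$. This is the criterion stated in Section 1.

**Remark 4.3.** Exceptional sample sizes are necessary in Theorem 4.1. Given $b_n\downarrow0$, choose $n_i\uparrow\infty$ with $\sum_ib_{n_i}^d<\infty$, and put $\varepsilon_n=\max_{i:n_i\ge n}b_{n_i}n_i^{-1/d}$. Theorem 4.2 gives a Lipschitz loss with $\Phi_n>b_nn^{-1/d}$ infinitely often.

### 4.3 Comparison with Wasserstein DRO

A finer analysis of Wasserstein DRO cannot recover these gains, even with an oracle choice of radius.

**Proposition 4.4.** *Let $P$ be uniform and let $h$ be Lipschitz and nonconstant. There are finite classes $\mathcal L_n$ with true loss $h$ such that, with probability tending to one, 1-Wasserstein DRO centered at $\hat P$ has excess risk at least $c(\max h-Ph)\,n^{-1/d}$ simultaneously for all radii $\eta\ge0$.*

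*Proof.* Divide $\mathcal Z$ into $\lceil(2n)^{1/d}\rceil^d$ congruent cubes. For a set $A$ of these cubes, the function $g_A(z)=\sum_{I\in A}\operatorname{dist}(z,\mathbb R^d\setminus I)$ is 1-Lipschitz. Let $\hat A$ consist of the cubes with no sample in their interior. It contains at least half the cubes, so $\hat Pg_{\hat A}=0$ and $Pg_{\hat A}\ge w:=cn^{-1/d}$, where we take $c\le1$.

Put $\lambda=(\max h-Ph)/(2\sqrt d)$. Let $\mathcal L_n$ consist of $h$ and all functions $Ph+\lambda(g_A-Pg_A+w/2)$. Each of the latter has excess risk $\lambda w/2$.

Let $\eta'=\min(\eta,\sqrt d)$. The member indexed by $\hat A$ has robust value at most $Ph-\lambda w/2+\lambda\eta'$. Moving a fraction $\eta'/\sqrt d$ of the mass to a maximizer of $h$ shows that $h$ has robust value at least $\hat Ph+\eta'(\max h-\hat Ph)/\sqrt d$. The latter is strictly larger whenever $|\hat Ph-Ph|<\lambda w/2$. This event has probability tending to one because $d\ge3$. ∎

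### 4.4 Extension to Hölder Losses

Below the Lipschitz exponent the gain disappears. The following is also proved in Appendix C.

**Proposition 4.5.** *Fix $\alpha,\delta\in(0,1)$. Every $\alpha$-Hölder $h$ has $\Psi_n(h)=O(n^{-\alpha/d})$. There is a random $\alpha$-Hölder function $H$ such that, for every attainable $(\Phi_n)$, almost surely $\Phi_n(H)\ge cn^{-\alpha/d}$ for all large $n$.*

## 5 Specialization to a Fixed True Loss and Distribution

### 5.1 Generalization Bounds

The hard distributions behind Theorem 4.2 move, as $n$ grows, to wherever the loss is rough. A fixed distribution cannot do this, and the following learner exploits that fact.

In this section and Appendix D, $\hat P$ is the empirical distribution of the first $\lfloor n/2\rfloor$ samples, and $\hat p_I=\hat P(I)$. Put
$$\mu=\mu_n=48(d+1)\frac{\log n}{n},\qquad J=\lceil\log_2n\rceil,$$
with $n$ large enough that $\mu\le1$. Call a dyadic cube *heavy* if its level is below $J$ and $\hat p_I\ge\mu$. The non-heavy children of heavy cubes, called *leaves*, partition $\mathcal Z$. Let $\Pi g$ equal $\Pi_jg$ on each leaf of level $j$. Define
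$$\hat E(g)=\sum_{I\text{ heavy}}r_I\sqrt{\mu\hat p_I}\,B_I(g),$$
$$\mathcal K_\rho=\big\{Q:\ |Qg-\hat P\Pi g|\le\rho+\hat E(g)\ \text{ for all 1-Lipschitz }g\big\}.$$
Without $\Pi$ and $\hat E$, this would be the Wasserstein ball of radius $\rho$. The projection smooths the center, and $\hat E$ gives extra room to rough test functions only.

Our learner is that of Theorem 3.1, with confidence parameter $\delta/3$, applied to the nonempty sets among $\mathcal K_\rho$ for $\rho\in\{2^{-J},\dots,\tfrac12,1,\infty\}$.

**Theorem 5.1 (Generalization Bounds for Smoothed DRO).** *For every distribution $P$ on $\mathcal Z$ and every Lipschitz $h$, there are numbers $a_n=a_n(P,h)\ge0$ with $\sum_{n\ge8}a_n/n\le C$ for which the following holds. For $\delta\in(0,1)$, $n\ge n_0(d,\delta)$ and every class with true loss $h$, with probability at least $1-\delta$,*
$$P\hat h-Ph\le C\|h\|_{\rm Lip}\Big(\frac{\log n}{n}\Big)^{1/d}\Big(a_n+\frac1{\delta\log n}\Big).\tag{4}$$
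*For most $n$, the right side is at most $C\delta^{-1}\|h\|_{\rm Lip}(n\log^{d-1}n)^{-1/d}$.*

We outline the proof, which is given in Appendix D. Stopping at cubes with about $\log n$ samples coarsens the scale by a factor $(\log n)^{1/d}$. In return, the squared relative sampling error is of order $1/\log n$. By Theorem 3.2, the roughness of the loss and the irregularity of $P$ are also at most of order $1/\log n$ at most scales. These three quantities control the error, so the net gain is $(\log n)^{1-1/d}$.

### 5.2 Lower Bounds

In the next theorem the class, the distribution and the true loss are all fixed.

**Theorem 5.2 (A Lower Bound on a Single Problem).** *Let $(v_k)_{k\ge0}$ be positive, nonincreasing and summable. There exist $c_v>0$, a class $\mathcal L$ of 1-Lipschitz losses, and a random distribution $P$ with density in $[\frac12,\frac32]$, with the following property. For every sequence of possibly randomized learners, almost surely over $P$ and the data,*
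$$P\hat h_n-Ph^*\ge c_v\Big(v_{\lceil\log n\rceil}^{\,d-1}\big/n\Big)^{1/d}\qquad\text{for all large }n.$$

For example, for each $\epsilon>0$ there is a class on which every learner eventually stays above order $(n\log^{d-1+\epsilon}n)^{-1/d}$ for some fixed $P$. The construction, in Appendix E, gives both the loss and the density energy $v_j$ at level $j$, with matching random signs.

**Corollary 5.3 (Optimality of Both Rates).** *Let $b_n\downarrow0$ be positive. There is a set $S$ of upper logarithmic density at least $1/2$ such that:*

*(i) For every attainable $(\Phi_n)$, some 1-Lipschitz $h$ has $\Phi_n(h)\big/\big[b_n(n\log n)^{-1/d}\big]\to\infty$ along $S$.*

*(ii) On one class of 1-Lipschitz losses, every sequence of learners has a distribution $P$ for which $(P\hat h_n-Ph^*)\big/\big[b_n(n\log^{d-1}n)^{-1/d}\big]\to\infty$ along $S$, almost surely.*

*Proof.* Choose positive integers $K_i\uparrow\infty$ so that $w_i=b_{\lceil e^{K_i/2}\rceil}$ is summable. Let $S=\bigcup_i[e^{K_i/2},e^{K_i}]$ and $v_k=\sum_{i:K_i\ge k}w_i/K_i$. Then $v$ is positive, nonincreasing and summable, and $v_{\lceil\log n\rceil}\ge b_n/(2\log n)$ on $S$. Apply Theorem 4.2 with $\varepsilon_n=(v_{\lceil\log n\rceil}/n)^{1/d}$, and Theorem 5.2 with $v$. The two ratios are eventually at least constant multiples of $b_n^{1/d-1}$ and $b_n^{-1/d}$. ∎

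### 5.3 Limitations

Our results are statistical, and we make no claim about the cost of solving either DRO problem. The constants depend on $d$, and the factor $1/\delta$ in (4) has not been optimized. The upper bounds use $d\ge3$, and dimensions one and two are not treated.

## A Proof of Theorem 3.2

All norms on the affine functions of a cube are equivalent. Hence $\|g-\Pi_jg\|_\infty\le C2^{-j}$, and on each cube $R$ of level $j$,
$$|\Pi_{j+1}g-\Pi_jg|\le Cr_R\beta_R(g).\tag{5}$$
The gradient of this difference is at most $C\beta_R(g)$ inside each child of $R$. Also $\beta_R(g)\le\sqrt d$.

**Part (i).** Assume $p_I>0$. On $I$ we have $g-\Pi_jg=\sum_{i\ge0}\Delta_i$ uniformly, where $\Delta_i=\Pi_{j+i+1}g-\Pi_{j+i}g$. Let $b_i(z)$ be $\beta_R(g)$ for the cube $R\ni z$ of level $j+i$. Let $A_l$ denote Lebesgue averaging over the cubes of level $l$. Then $\Delta_i=\sum_{m>i}\Delta_{i,m}$ uniformly, where
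$$\Delta_{i,i+1}=A_{j+i+1}\Delta_i,\qquad \Delta_{i,m}=(A_{j+m}-A_{j+m-1})\Delta_i\quad(m>i+1).$$
Each $\Delta_{i,m}$ is constant on cubes of level $j+m$ and has Lebesgue integral zero over $I$. By (5) and the gradient bound, $|\Delta_{i,m}|\le C2^{-m}r_Ib_i$. With $u_m=f_{j+m}/f_j$, it follows that
$$|P(\Delta_{i,m}\mathbf 1_I)|=p_I\big|\operatorname{avg}_I[(u_m-1)\Delta_{i,m}]\big|\le C2^{-m}r_Ip_I\operatorname{avg}_I\big[|u_m-1|\,b_i\big].$$

The convex function $\Gamma(u)=1-\gamma+\gamma u-u^\gamma$ satisfies $\Gamma(u)\ge c\min\{(u-1)^2,|u-1|\}$ for $u\ge0$. Therefore $|u-1|b\le b^2+C\Gamma(u)$ for $0\le b\le\sqrt d$. Since $\operatorname{avg}_Iu_m=1$, we have $\operatorname{avg}_I\Gamma(u_m)=1-\operatorname{avg}_Iu_m^\gamma$. Summing over $m>i\ge0$ and using $\sum_i2^{-i}\operatorname{avg}_Ib_i^2=B_I(g)$ proves (i).

**Part (ii).** Note that $r_Ip_I^\gamma=|I|\,(p_I/|I|)^\gamma$. The numbers $F_j=\int f_j^\gamma$ are nonincreasing by Jensen's inequality, and $F_0=1$. Telescoping gives
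$$\sum_Ir_Ip_I^\gamma T_I=\sum_{m\ge1}m2^{-m}\sum_{j\ge0}(F_j-F_{j+m})\le\sum_{m\ge1}m^22^{-m}=6.$$

The $L^2$ case of Dorronsoro's theorem [14] states that, for 1-Lipschitz $g$ and every dyadic cube $S$,
$$\sum_{R\subseteq S}|R|\,\beta_R(g)^2\le C|S|.$$
Since $\sum_{I\supseteq R}r_R/r_I\le2$, it follows that $\sum_{I\subseteq S}|I|B_I\le C|S|$. The maximal cubes with $p_I/|I|>t$ are disjoint and have total volume at most $\min(1,1/t)$. Thus
$$\sum_Ir_Ip_I^\gamma B_I=\int_0^\infty\gamma t^{\gamma-1}\!\!\sum_{I:\,p_I/|I|>t}\!\!|I|B_I\,dt\le C\int_0^\infty t^{\gamma-1}\min(1,1/t)\,dt\le C.\qquad∎$$

## B Proof of Theorem 4.1

**Coverage.** The order of this estimate is known [13]; we derive the constant. With independent random signs $\xi_i$, symmetrization and Jensen's inequality give
$$\mathbb E\,D(\hat P,P)\le\frac2n\Big(n+2\,\mathbb E\sup_\sigma\sum_{i<i'}\xi_i\xi_{i'}k_\sigma(z_i,z_{i'})\Big)^{1/2}.$$
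Fix the sample, order the pairs by increasing distance, and let $S_l$ be the partial sums of $\xi_i\xi_{i'}$ in this order. The kernel values lie in $[0,1]$ and are nonincreasing along the order. By Abel summation, the supremum is at most $\max_l|S_l|$.

Pad the sequence with zeros to a length $M\le n^2$ that is a power of two. By Bonami's inequality for polynomials of degree two, a block of $b$ terms has $L^4$ norm at most $3\sqrt b$. Each initial segment is a union of dyadic blocks of distinct lengths, so
$$\big\|\max_l|S_l|\big\|_4\le\sum_{q\ge0}2^{q/4}\cdot3\sqrt{M2^{-q}}\le19n.$$
Hence $\mathbb E\,D(\hat P,P)\le2\sqrt{39/n}\le13/\sqrt n$. One sample changes $D(\hat P,P)$ by at most $2/n$, so McDiarmid's inequality gives $D(\hat P,P)\le\eta_n$ with probability at least $1-\delta$. On this event, (1) and the triangle inequality bound the excess risk by $\Psi_n(h^*)$.

**Summability.** Normalize $\|h\|_{\rm Lip}=1$ and $\min h=0$. Extend $h$ to $\mathbb R^d$ by $x\mapsto\max_{z\in\mathcal Z}(h(z)-|x-z|)_+$. This extension is 1-Lipschitz and supported in a fixed ball.

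Take a smooth compactly supported partition of unity $1=\sum_{j\ge0}\chi_j$ in frequency, where $\chi_j=\chi(2^{-j}\cdot)$ for $j\ge1$ and $\chi$ is supported in an annulus. Let $G_j$ be the Gaussian density with covariance $4^{-j}\mathrm{Id}$, and define $u_j$ by $\widehat{u_j}=\chi_j\widehat h/\widehat{G_j}$. Then $h=\sum_jG_j*u_j$ uniformly.

For $j\ge1$, $u_j$ is the convolution of $h$ with an $L^1$-normalized dilate, at scale $2^{-j}$, of a fixed Schwartz function of mean zero. This and Plancherel's theorem give
$$\|u_j\|_\infty\le C2^{-j},\qquad \sum_je_j^2\le C,\quad\text{where }e_j=2^j\|u_j\|_2.$$

Let $\nu=Q-Q'$ with $D(Q,Q')\le2\eta_n$. We have $\|G_j*\nu\|_1\le2$. Since $G_j*G_j$ is a multiple of the Gaussian kernel of bandwidth $2^{1-j}$, we also have $\|G_j*\nu\|_2\le C2^{jd/2}\eta_n$. Consequently
$$\Psi_n(h)\le C\sum_j\min\big\{\|u_j\|_\infty,\ 2^{jd/2}\eta_n\|u_j\|_2\big\}.\tag{6}$$

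Put $\lambda=\sqrt n\,\eta_n$ and $E_k=\sum_{j\le k}2^{-(k-j)(d/2-1)}e_j$. As $d>2$, Young's inequality gives $\sum_kE_k^2\le C$. In (6), use the second entry for $j\le k$ and the first for $j>k$. For a constant $C_1\ge\sqrt d$ and every $k\ge0$,
$$\Psi_n(h)\le C_12^{-k}\big(1+\lambda2^{kd/2}E_k/\sqrt n\big).$$
So at most $\lambda^22^{kd}E_k^2$ values of $n$ have $\Psi_n(h)>2C_12^{-k}$. Since $\Psi_n(h)\le\sqrt d$ always,
$$\sum_n\Psi_n(h)^d\le\sum_{k\ge1}(4C_12^{-k})^d\lambda^22^{kd}E_k^2\le C\lambda^2.$$
This is (3).

**Consequences.** The sequence $\Psi_n(h)$ is nonincreasing, so (3) gives both (2) and $n\Psi_n(h)^d\to0$. For the last claim, apply the following fact with $x_n=n\Psi_n(h)^d$:
$$x_n\ge0\ \text{ and }\ \sum_nx_n/n<\infty\quad\Longrightarrow\quad x_n\le1/\log n\ \text{ for most }n.\tag{7}$$
Indeed, the sum of $1/n$ over the exceptional $n\le M$ is at most $\sum_{n\le M}(x_n/n)\log n$, which is $o(\log M)$ by Kronecker's lemma. ∎

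## C Proofs of Theorem 4.2 and Proposition 4.5

On $\mathcal Z$, let $\varphi(z)=-1$ if $z_1\in[\frac14,\frac34)$ and $\varphi(z)=1$ otherwise. Put
$$\psi(z)=\varphi(z)\operatorname{dist}(z_1,\tfrac14\mathbb Z)\prod_{i=2}^d\operatorname{dist}(z_i,\mathbb Z),\qquad\kappa=\int\varphi\psi>0.$$
Both functions have mean zero, and $\varphi$ is orthogonal to every function that is affine in $z_1$. The function $\psi$ is 1-Lipschitz, vanishes on the boundary, and is multilinear on each grid cube of side $1/8$.

For a cube $I=z_I+r_I\mathcal Z$, let $\varphi_I(z)=\varphi((z-z_I)/r_I)$ and $\psi_I(z)=r_I\psi((z-z_I)/r_I)$, both extended by zero. For 8-adic cubes $I,R$,
$$\int\varphi_I\varphi_R=|I|\,\mathbf 1_{I=R},\qquad\int\varphi_I\psi_R=\kappa r_I|I|\,\mathbf 1_{I=R},\qquad\int\nabla\psi_I\cdot\nabla\psi_R=0\quad(I\ne R).\tag{8}$$
To verify these, note that on any strictly smaller 8-adic cube, $\varphi_I$ is constant and $\psi_I$ is multilinear. The first two identities follow from the vanishing moments. The third follows by integration by parts, since multilinear functions are harmonic.

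**Lemma C.1.** *Let $I_1,\dots,I_m$ be disjoint cubes with $m\ge4n$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma$ have density $\frac1m\sum_i(\mathbf 1_{I_i}+\sigma_i\varphi_{I_i})/|I_i|$. Let $w>0$, and suppose each member $g$ of a family of losses has a label $\tau\in\{\pm1\}^m$ with $P_\sigma g=-\frac wm\sum_i\sigma_i\tau_i$ for all $\sigma$. If $(\Phi_n)$ is attainable, the set $A$ of labels of members with $\Phi_n(g)<w/2$ satisfies $2^{-m}|A|\le e^{-n/8}/(1-\delta)$.*

*Proof.* Assume $A$ is nonempty, and form a finite class with one such member for each label in $A$. Under $P_\sigma$ with $\sigma\in A$, a member's excess risk is $2w/m$ times the Hamming distance from its label to $\sigma$. So, with probability at least $1-\delta$, the learner returns a label at distance less than $m/4$.

Now draw $\sigma$ uniformly from $\{\pm1\}^m$. At least $3m/4$ cubes contain no sample. Given the data and the output, their signs are independent and uniform. By Hoeffding's inequality, the distance is less than $m/4$ with probability at most $e^{-m/32}\le e^{-n/8}$. ∎

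*Proof of Theorem 4.2.* Let $r_k$ be the least integer power of two exceeding $2\varepsilon_{2^k}/\kappa$. By Cauchy condensation, $\sum_{k\ge k_0}2^{k+3}r_k^d\le1$ for some $k_0$. Dyadic cubes of nonincreasing sizes and total volume at most one can be placed disjointly in $\mathcal Z$, one after another. Place $2^{k+3}$ cubes of side $r_k$ for each $k\ge k_0$.

Let $H=-\sum_I\tau_I\psi_I$, summed over these cubes with independent uniform signs. It is 1-Lipschitz. For $2^k\le n<2^{k+1}$, apply Lemma C.1 to the $k$th group of cubes and all realizations of $H$, with $w=\kappa r_k$. Outside an event of probability at most $e^{-n/8}/(1-\delta)$, we have $\Phi_n(H)\ge\kappa r_k/2>\varepsilon_n$. The Borel–Cantelli lemma finishes the proof. ∎

*Proof of Proposition 4.5.* A compactly supported $\alpha$-Hölder extension of $h$ satisfies $\|u_j\|_\infty+\|u_j\|_2=O(2^{-j\alpha})$. Then (6) gives the upper bound.

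For the lower bound, let $H=-\sum_Ir_I^{\alpha-1}\tau_I\psi_I$, summed over all 8-adic cubes with independent uniform signs. Its level-$j$ part is bounded by $8^{-j\alpha}$ and is $8^{j(1-\alpha)}$-Lipschitz, so $H$ is $\alpha$-Hölder. Take the least $j$ with $8^{jd}\ge4n$. By (8), Lemma C.1 applies to the cubes of level $j$ with $w=\kappa8^{-j\alpha}$. Conclude by Borel–Cantelli. ∎

## D Proof of Theorem 5.1

If $h$ is constant, Theorem 3.1 with $\rho=\infty$ gives zero excess risk. Otherwise, put $g^*=h/\|h\|_{\rm Lip}$. Throughout, $n\ge n_0(d,\delta)$.

**Masses.** There are at most $2(2n)^d$ cubes of level at most $J$, and $\lfloor n/2\rfloor\mu\ge16(d+1)\log n$. By Chernoff's bounds, with probability at least $1-C/n\ge1-\delta/3$, all these cubes satisfy
$$p_I/2\le\hat p_I\le2p_I\ \text{ if }p_I\ge\mu/2,\qquad\hat p_I<\mu\ \text{ if }p_I<\mu/2.$$
We work on this event. Heavy cubes then have $p_I\ge\mu/2$, and leaves of level below $J$ have $p_I\le2\mu$.

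**Sampling error.** Let $Y_I$ be the supremum of $|(P-\hat P)u|$ over functions $u$ that are bounded by one, supported in $I$, and affine on each child of $I$. Each such $u$ is a combination, with coefficients bounded by $C$, of $2^d(d+1)$ fixed functions bounded by $\mathbf 1_I$. Hence $\mathbb EY_I^2\le Cp_I/n$. Put
$$V=\sum_{I:\,p_I\ge\mu/2}\frac{r_IY_I^2}{\sqrt{\mu p_I}}.$$
Level $j$ contributes at most $\min(2^{jd},2/\mu)$ cubes. By Cauchy–Schwarz and $d>2$,
$$\mathbb EV\le\frac C{n\sqrt\mu}\sum_j2^{-j}\min\big(2^{jd/2},\mu^{-1/2}\big)\le\frac{C\mu^{1/d}}{n\mu}.$$
So $V\le C\mu^{1/d}/(\delta\log n)$ with probability at least $1-\delta/3$.

Let $g$ be 1-Lipschitz. The function $\Pi g$ is the sum of $\Pi_0g$ and the differences (5) over all heavy cubes. Up to an additive constant, $\Pi_0g$ is bounded by $C$. Therefore
$$|(P-\hat P)\Pi g|\le CY_{\mathcal Z}+C\sum_{I\text{ heavy}}r_I\beta_I(g)Y_I\le C\big(\sqrt\mu+V+\hat E(g)\big).$$
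The last step uses $Y_{\mathcal Z}\le\sqrt\mu+Y_{\mathcal Z}^2/\sqrt\mu$ and $\beta_IY_I\le\sqrt{\mu p_I}\,B_I+Y_I^2/\sqrt{\mu p_I}$.

**Smoothing error.** The leaves of level $J$ contribute at most $C/n$ to $|P(g-\Pi g)|$. For any other leaf $R$, use Theorem 3.2(i). Its parent $I$ is heavy, so $p_R\le2\sqrt{\mu\hat p_I}$. Also $B_R\le2^{d+1}B_I$. Thus
$$|P(g-\Pi g)|\le C\big(1/n+\hat E(g)+W\big),\qquad W=\sum_{I:\,p_I\le2\mu}r_Ip_IT_I(P).$$

**Coverage.** For some constant $C_0\ge1$, we have shown that every 1-Lipschitz $g$ satisfies
$$|Pg-\hat P\Pi g|\le C_0\big(\hat E(g)+V+W+\sqrt\mu\big).$$
Apply this to $g/C_0$. Since $\hat E$ is quadratic, we obtain $P\in\mathcal K_\rho$ for all $\rho\ge\rho^*:=C_0^2(V+W+\sqrt\mu)$.

Note that $\rho^*\ge2^{-J}$. If $\rho^*\le1$, the grid contains some $\rho\in[\rho^*,2\rho^*]$, and then
$$\sup_{Q\in\mathcal K_\rho}Qg^*-Pg^*\le4\rho^*+2\hat E(g^*).$$
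If $\rho^*>1$, the choice $\rho=\infty$ bounds the same difference by $\sqrt d\,\rho^*$.

Define the deterministic quantity
$$a_n=\mu_n^{-1/d}\Big(\sum_{I:\,p_I\ge\mu_n/2}r_I\sqrt{\mu_np_I}\,B_I(g^*)+\sum_{I:\,p_I\le2\mu_n}r_Ip_IT_I(P)\Big).$$
Then $\hat E(g^*)+W\le2\mu^{1/d}a_n$. Since $d\ge3$, both $\sqrt\mu$ and the validation parameter $s$ are at most $\mu^{1/d}/\log n$ for $n\ge n_0$. Theorem 3.1 now gives (4), with total failure probability at most $\delta$.

**Summability.** For $n\ge8$, $\mu_n$ is decreasing and $\mu_{2n}\le\frac23\mu_n$. Summing geometric series over dyadic blocks of $n\ge8$, we get for every $p>0$
$$\sum_{n:\,\mu_n\le2p}\frac{\mu_n^{1/2-1/d}}n\le Cp^{1/2-1/d},\qquad\sum_{n:\,\mu_n\ge p/2}\frac{\mu_n^{-1/d}}n\le Cp^{-1/d}.$$
Exchanging the order of summation and applying Theorem 3.2(ii),
$$\sum_{n\ge8}\frac{a_n}n\le C\sum_Ir_Ip_I^\gamma\big(B_I(g^*)+T_I(P)\big)\le C.$$
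By (7), $a_n\le1/\log n$ for most $n$, which gives the final assertion. ∎

## E Proof of Theorem 5.2

We first regularize $v$. Add $(j+1)^{-2}$ to $v_j$, replace the result by $\max_{i\le j}2^{i-j}v_i$, and multiply by a small constant. At the cost of changing $c_v$, we may thus assume that $v_j\le v_{j-1}\le2v_j$, that $\inf_j(j+1)^2v_j>0$, and that $\sum_jv_j$ is below a small constant depending on $d$.

**Construction.** In this appendix cubes are 8-adic, and $f_j,h_j$ denote the partial sums defined below. Give each cube an independent uniform sign $\sigma_I$, and start with $f_0=1$ and $h_0=0$. Call a cube $I$ of level $j$ *active* if $|f_j-1|\le\frac14$ and $|\nabla h_j|\le\frac12$ throughout its interior. Let $s_I(\sigma)=\sigma_I$ if $I$ is active and $s_I(\sigma)=0$ otherwise. Put
$$f_{j+1}=f_j+\sqrt{v_j}\sum_{I\text{ of level }j}s_I\varphi_I,\qquad h_{j+1}=h_j-\sqrt{v_j}\sum_{I\text{ of level }j}s_I\psi_I.$$
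Changes occur only on active cubes and $\sqrt{v_j}\le\frac14$. Hence $|f_j-1|\le\frac12$ and $\|h_j\|_{\rm Lip}\le1$ for all $j$. The $f_j$ converge in $L^2$ to the density of a distribution $P_\sigma$, and the $h_j$ converge uniformly to a 1-Lipschitz function $h_\sigma$. Let $\mathcal L$ consist of all the $h_\sigma$.

By (8),
$$P_\sigma h_\tau-P_\sigma h_\sigma=\kappa\sum_jv_j8^{-j}\sum_{I\text{ of level }j}|I|\,\big(s_I(\sigma)^2-s_I(\sigma)s_I(\tau)\big).\tag{9}$$
Every term is nonnegative, so $h_\sigma$ is a true loss for $P_\sigma$.

By (8) again, $\|f_j-1\|_2^2$ and $\|\nabla h_j\|_2^2$ are at most $\sum_iv_i$. On a cube $I$ of level $j$, $f_j$ is constant and $h_j$ is multilinear, so $\sup_I|\nabla h_j|^2\le C\operatorname{avg}_I|\nabla h_j|^2$. Chebyshev's inequality shows that, for every $\sigma$, at least half the cubes of each level are active.

**A level that cannot be learned.** Given a large $n$, let $j$ be least such that $m:=8^{jd}\ge100nv_j$. Then $1\le j\le\log n$ and $m\le Cnv_j$.

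Condition on the signs of levels below $j$ and on the level-$j$ cube containing each sample. The masses of these cubes depend only on the conditioned signs. Hence the remaining signs are still independent and uniform, and the signs and samples inside different cubes are independent. At most $m/4$ cubes contain more than $4n/m$ samples. We can therefore select $m/4$ active cubes, each containing some number $N\le4n/m$ of samples. For each of them, $Nv_j\le1/25$.

Fix a selected cube $I$, and let $a\ge\frac12$ be the value of $f_j$ on it. Let $M_\pm$ be the law of its $N$ samples given $\sigma_I=\pm1$, averaged over the finer signs. Let $U$ be uniform on $I^N$. Take two independent copies of the finer signs, with coefficients $s_R$ and $s'_R$. By (8),
$$1+\chi^2(M_\pm\|U)=\mathbb E\Big(1+\frac{v_j}{a^2}+\frac1{a^2}\sum_{i>j}v_i8^{-d(i-j)}\sum_{\substack{R\subset I\\ \text{of level }i}}s_Rs'_R\Big)^N.$$
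The expression in parentheses is an inner product of two densities, so it is nonnegative. Ordered by level, the products $s_Rs'_R$ are martingale differences bounded by one. Using $1+x\le e^x$ and Hoeffding's lemma,
$$1+\chi^2(M_\pm\|U)\le\exp\Big(4Nv_j+8N^2v_j^2\sum_{l\ge1}8^{-dl}\Big)\le\frac54.$$
Thus each $M_\pm$ is within total variation distance $\frac14$ of $U$, and they are within $\frac12$ of each other. We can write $M_\pm=\frac12M_0+\frac12M'_\pm$ for probability measures $M_0$ and $M'_\pm$.

Generate the data accordingly. Mark each selected cube independently with probability $\frac12$, and draw the samples of marked cubes from $M_0$. Given the marks, the data and the learner's output $h_\tau$, the signs of the marked cubes remain independent and uniform. So the number of selected cubes with $\sigma_Is_I(\tau)\le0$ stochastically dominates a $\mathrm{Binomial}(m/4,1/4)$ variable. It is at least $m/32$ except with probability $e^{-m/128}$.

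On that event, (9) gives
$$P_\sigma\hat h_n-P_\sigma h_\sigma\ge\frac\kappa{32}v_j8^{-j}\ge c\,v_j(nv_j)^{-1/d}\ge c\Big(v_{\lceil\log n\rceil}^{\,d-1}\big/n\Big)^{1/d}.$$
Finally, $m\ge100nv_j$ is at least a constant multiple of $n/\log^2n$. The failure probabilities are therefore summable over $n$, and the Borel–Cantelli lemma completes the proof. ∎
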